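\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{conse}{Corollary}
\newtheorem{remar}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Undecidability of Convergence and Buffer Sizing\\ in a Hybrid Model of AIMD Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider TCP Reno connections and Drop Tail routers in a deterministic hybrid (fluid) model with synchronized losses and a feedback delay of one round trip. For a single router, Avrachenkov, Ayesta and Piunovskiy proved convergence to a cycle and computed the smallest buffer that keeps the link busy. We show that, once the model is extended to several routers, both problems become algorithmically unsolvable, because identical Reno connections and bufferless routers can run any counter machine. It is undecidable whether all trajectories of such a network are asymptotically periodic. If one router is given a buffer, the minimal size that guarantees its full utilization cannot be computed, even within a constant factor. These two results rely on exact parameter values. If the parameters of the routers and of the groups of connections are perturbed by an inverse polynomial amount, and the other routers receive correspondingly small buffers, then approximating the minimal buffer is still PSPACE-hard, whatever the initial condition. The networks are large and are built for the purpose.
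\end{abstract}

\noindent{\bf Key-words:} TCP/IP modeling, router buffer sizing, hybrid systems, undecidability

\section{Introduction}

A TCP Reno source in Congestion Avoidance follows the AIMD (Additive Increase Multiplicative Decrease) rule \cite{CJ89}. It adds one packet to its window per round trip, and it halves the window when it learns of a loss. A Drop Tail router discards whatever does not fit into its buffer. A network operator would like to know what regime these two rules produce in the long run, and how much buffer a given router needs in order never to run out of work.

For a single bottleneck much is known. The classical recommendation is a buffer of one BDP (Bandwidth-Delay Product) \cite{VS94}, and less is enough when the connections are desynchronized \cite{AKM04,SAM21}. Convergence can be studied with nonnegative matrices when the queueing delay is neglected \cite{SWL06}. Avrachenkov, Ayesta and Piunovskiy \cite{AAP07} analyzed the hybrid model of \cite{HBOL01}, which retains both the queue and the feedback delay. They proved that every trajectory converges to one of at most two cycles. They also determined when multiple jumps of the window are absent, and computed the minimal buffer for full utilization. We ask whether there can be such a theory for networks with several routers, and we show that there cannot.

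The paper has two parts. In the first (Sections~\ref{sec:model}--\ref{sec:conv}) we construct networks of identical Reno connections and bufferless routers that execute an arbitrary program. The program is encoded only in the routes, the capacities and the number of connections on each route. It follows that the conclusion of the convergence theorem of \cite{AAP07}, that all trajectories become periodic, is an undecidable property of a network. Irregular behavior of TCP has been seen before. Veres and Boda \cite{VB00} reported chaos in packet simulations. Baccelli and Hong \cite{BH05}, whose model is the closest to ours, described AIMD networks as billiards and found both periodic and non-periodic oscillations. Andrews and Slivkins \cite{AS06} constructed oscillations for TCP-like flow control in networks of queues. We are not aware of an earlier undecidability result for AIMD dynamics.

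In the second part (Section~\ref{sec:buffer}) one router is given a buffer, and we show that its minimal size for full utilization cannot be approximated within any constant factor by any algorithm. Unbounded memory in a bounded state space calls for unlimited precision, so one may suspect an artifact of exact parameter values and zero buffers (compare \cite{AB01}). We therefore also prove a version that tolerates small errors in the parameters and small positive buffers at the other routers. In this version the problem is PSPACE-hard, and the answer does not depend on the initial condition.

Simulation of machines is the usual route to undecidability for piecewise affine and hybrid systems \cite{KCG94,HKPV98}. It has been carried out for multiclass queueing networks \cite{GK09}, for averaging dynamics \cite{C15} and for BGP routing \cite{CCDVV13}. From this literature we take the storage of a counter as a power of two \cite{HKPV98}, and the restarting of a machine with a growing time allowance in order to cover all initial states \cite{BBKPT01}. The difficulty particular to TCP is that there is only one operation, halving, and that a router applies it to every connection whose rate it measures. The new elements are a way to read a counter through the feedback delay without damaging it, and a system of timers that synchronizes itself from any initial state.

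The construction and the proofs are given in the Appendix.

\section{Mathematical model}
\label{sec:model}

A network has finitely many routers and connections. Router $l$ has capacity $\mu_l$, buffer size $B_l\ge0$ and queue $x_l(t)\in[0,B_l]$. Connection $i$ has a route $r_i$ (a set of routers), a two way propagation delay $T_i$, an increment $m_i$, a decrease factor $\beta_i$ and a window $w_i(t)$. Between the jumps,
\begin{equation}\label{dyn}
R_i=T_i+\sum_{l\in r_i}\frac{x_l}{\mu_l},\qquad
\frac{dw_i}{dt}=\frac{m_i}{R_i},\qquad
y_l=\sum_{i:\ l\in r_i}\frac{w_i}{R_i}.
\end{equation}
Here $R_i$ is the round trip time and $y_l$ is the load of router $l$. The queue satisfies $dx_l/dt=y_l-\mu_l$, except that it stays put when this would take it out of $[0,B_l]$. The router {\em overflows} when $x_l=B_l$ and $y_l\ge\mu_l$.

A connection is either {\em ready} or {\em waiting}. A ready connection is {\em notified} at the first moment $t$ when some router on its route overflows. It then waits, ignoring further losses, until $t+R_i(t)$. At that moment its window is multiplied by $\beta_i$ and it becomes ready again. We call this jump a {\em halving}. All halvings due at a given moment are performed before overflow is examined. If a connection is notified at the very moment of its halving, we speak of a {\em multiple jump}. An initial condition consists of positive windows and admissible queues, with all connections ready. Halvings of connection $i$ are at least $T_i$ apart, so every initial condition determines a trajectory for all $t\ge0$.

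\begin{remar}
For one router and one connection this is the model of \cite{AAP07}, with one difference: there the halvings of a multiple jump are simultaneous, and here they are one round trip apart. In passing to networks we make the usual simplification of fluid models that every router sees the current sending rates. Thinning by upstream losses and the travel time between routers are ignored.
\end{remar}

Reno connections with the same route and delay are notified together. As in \cite{AAP07}, we represent a group of $m$ of them by one connection with increment $m$.

\begin{defin}
A network is {\em plain} if all $T_i=1$, all $\beta_i=1/2$, all $B_l=0$, and all $m_i$ and $\mu_l$ are positive integers. An {\em $\eps$-perturbation} of a plain network is obtained by multiplying each of $T_i,m_i,\beta_i,\mu_l$ by its own factor from $[1-\eps,1+\eps]$ and giving each router a buffer of any size in $[0,\eps\mu_l]$.
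\end{defin}

Thus a plain network consists of identical Reno sources with a common round trip time. A perturbation acts on each group as a whole.

\begin{defin}
A trajectory is {\em asymptotically periodic} with period $\tau>0$ if the vector of windows $w(t+n\tau)$ has a limit as $n\to\infty$ for almost every $t$.
\end{defin}

The limit is not required to be a trajectory itself.

\section{Simulation of counter machines}
\label{sec:sim}

Suppose two Reno connections with the same round trip time suffer the same losses. The difference of their windows is then constant between the jumps and is halved at each jump. This is the convergence to fairness of Chiu and Jain \cite{CJ89}. It also means that the difference keeps an exact count of the jumps, and we use it as memory.

A {\em register} is a pair of real numbers $(\Delta_a,\Delta_b)$, considered up to a common positive factor. An {\em increment} halves $\Delta_a$ and a {\em decrement} halves $\Delta_b$. The register {\em answers yes} if $\Delta_a>\Delta_b$, and {\em no} otherwise. It is {\em sound} if both numbers are positive. The operations never change whether a register is sound. The {\em value} of a sound register is the integer $N$ with $1<2^N\Delta_a/\Delta_b\le2$. The two operations change $N$ by $+1$ and $-1$, and the answer is yes exactly when $N\le0$. So a sound register is an ordinary counter. Unsound registers have to be admitted because we allow arbitrary initial windows.

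An {\em automaton} $\cA$ has finitely many state bits, finitely many registers and a Boolean circuit. In one step, the circuit receives the state bits and the answers of the registers. It returns the new state bits, says which registers to increment or decrement, and may raise an {\em alarm}. The size of $\cA$ is the size of its circuit. A {\em configuration} consists of the state bits and the registers.

\begin{theor}\label{th:sim}
From an automaton $\cA$ of size $s$ one can construct in polynomial time a plain network with $O(s)$ routers, whose increments and capacities are bounded by a polynomial in $s$, together with a rule for reading a configuration from the windows. They have the following properties.
\begin{itemize}
\item[(a)] On every trajectory, from some moment on, time is divided into rounds of equal length, and the configurations read at the beginnings of the rounds form a run of $\cA$. A round contains a multiple jump if and only if some register answers yes.
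\item[(b)] For any state bits and any values of the registers, there is a non-empty open set of initial windows for which the rounds start at time $0$, with these bits and with sound registers holding these values. A rational point of this set can be computed.
\item[(c)] If $\cA$ has no registers, then (a) also holds in every $\eps$-perturbation, with rounds whose lengths differ from the nominal one by at most $1$. Here $1/\eps$ is a polynomial in $s$.
\end{itemize}
\end{theor}

The idea is as follows. One very large group of connections crosses many routers and serves as a clock. These routers can overflow only near the peaks of its sawtooth. At each peak, each of them compares the sum of its remaining windows with a threshold and halves them all if the sum is larger. This suffices for Boolean logic.

A register is formed by four connections $a,a',b,b'$, with $\Delta_a=w_a-w_{a'}$ and $\Delta_b=w_b-w_{b'}$. Both differences tend to zero, so no threshold can compare them. Instead we let one router carry $a,b'$ and an identical router carry $a',b$. The sign of $\Delta_a-\Delta_b$ decides which of them overflows first, and hence the order of the halvings one round trip later. A fifth connection suffers a multiple jump under one order and not under the other. This measurement mixes $\Delta_a$ with $\Delta_b$, which would destroy the counter. A second measurement, with the pairs $a,b$ and $a',b'$, undoes the mixing exactly.

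\section{Convergence of the network trajectories}
\label{sec:conv}

By a {\em Minsky machine} we mean a finite program with two nonnegative counters, which it can increment, decrement and test for zero. It is undecidable whether a Minsky machine started with empty counters halts. There is also a fixed Minsky machine whose halting, as a function of the initial counter values, is undecidable \cite{M67}.

\begin{theor}\label{th:conv}
From a Minsky machine $\cM$, started with empty counters, one can compute a plain network such that:
\begin{itemize}
\item[(a)] if $\cM$ halts, every trajectory is asymptotically periodic;
\item[(b)] if $\cM$ does not halt, there is a non-empty open set of initial windows from which no trajectory is asymptotically periodic.
\end{itemize}
Hence it is undecidable whether all trajectories of a plain network are asymptotically periodic.
\end{theor}

The difficulty remains if the network is fixed and only the initial windows vary. It also affects the absence of multiple jumps, for which \cite[Theorem~2]{AAP07} gives explicit conditions in the case of one router.

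\begin{conse}[from Theorem~\ref{th:sim}]\label{co:fixed}
There is a single plain network for which, given rational initial windows, it is undecidable whether the trajectory is asymptotically periodic, and undecidable whether it has only finitely many multiple jumps.
\end{conse}

\begin{example}\label{ex:long}
Let $\cA$ add $1$ modulo $2^s$ to an $s$-bit state. The network has $O(s)$ routers and all its trajectories are asymptotically periodic, but none has a period shorter than $2^s$ round trips.
\end{example}

\begin{example}\label{ex:mean}
Let $\cA$ alternately flip a state bit and multiply the positive value of a register by $1000$. On an open set of initial windows, the time average of the sending rate of one connection has no limit. So the long-run averages that serve as performance criteria for one router need not exist for a connection in a network.
\end{example}

\section{Minimal buffer size in a network}
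\label{sec:buffer}

A {\em tagged network} is a plain network in which one router, of capacity $\mu$, is given a buffer of adjustable size $B$. Since the propagation delay is $1$, the BDP of this router is $\mu$. Its output rate is $\mu$ when its queue is non-empty, and otherwise it is the smaller of $\mu$ and the load. The router is {\em fully utilized} on a trajectory if the time average of its output rate tends to $\mu$. Let $B_{\min}$ be the infimum of those $B$ for which it is fully utilized on every trajectory.

\begin{theor}\label{th:buffer}
From an integer $K\ge2$ and a Minsky machine $\cM$, started with empty counters, one can compute a tagged network such that:
\begin{itemize}
\item[(a)] if $\cM$ does not halt, $B=\mu$ gives full utilization on every trajectory;
\item[(b)] if $\cM$ halts, $K\mu\le B_{\min}<\infty$.
\end{itemize}
Hence it is undecidable whether a buffer of one BDP is sufficient, and no algorithm approximates $B_{\min}$ within a constant factor, even when $B_{\min}$ is known to be finite.
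\end{theor}

The registers depend on exact equalities between parameters, but the logic does not. This gives the following robust statement.

\begin{theor}\label{th:robust}
Fix an integer $K\ge2$ and a language $\mathcal L$ in PSPACE. From a word $\sigma$ one can compute in polynomial time a tagged network and a number $\eps>0$, with all increments, all capacities and $1/\eps$ polynomially bounded, such that the following holds for every $\eps$-perturbation (with $B$ still adjustable) and every initial condition:
\begin{itemize}
\item[(a)] if $\sigma\notin\mathcal L$, the buffer $B=2\mu$ gives full utilization;
\item[(b)] if $\sigma\in\mathcal L$, no buffer $B\le K\mu$ gives full utilization, but a larger finite buffer does.
\end{itemize}
In particular, approximating $B_{\min}$ within a constant factor is PSPACE-hard, even for networks in which the answer is stable in this sense.
\end{theor}

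In both theorems the tagged router carries a single Reno connection. Locally it is thus the very case for which the BDP rule was designed. What cannot be predicted is the pattern of losses that this connection meets elsewhere on its route.

\section{Conclusions}

In the hybrid model, the explicit theory of one bottleneck has no counterpart for general networks. Convergence is undecidable for bufferless networks, the minimal size of a single added buffer is not computable, and its approximation remains PSPACE-hard under small perturbations. A general exact theory of buffer sizing must therefore restrict the topology or change the model, for instance by adding substantial randomness.

These are worst-case results. Our networks have long routes and very many connections, and we have not tried to reduce the constants. We do not know whether undecidability persists when all buffers are positive, or whether hardness persists when all buffers are comparable to the BDP or when thinning is taken into account.

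\section*{Appendix}

{\bf Construction of the network.}

Write the circuit of $\cA$ with NOR gates, counting its inputs among the gates. For each state bit $s$ there is an input gate $g_s$, equal to the negation of the bit. For each register there is an input gate $g_z$, which is true if the answer is yes. The output gates are distinct from the inputs and have no successors. There is one for each state bit, which is true if the new bit is $0$. There are two for each register, ordering an increment and a decrement. Finally, there are $k$ copies of the alarm.

The integers $p\ge4$ and $k\ge0$ are parameters; for Theorem~\ref{th:sim} take $p=4$, $k=0$. Let $G$ be the number of gates plus $k+16$. Let $P\ge10^4G$ be a multiple of $24$, and put
$$
\Gamma=10^4pP,\qquad \Gamma_*=10^3(G+1)P\Gamma,\qquad
\eta=\frac1{100P\Gamma},\qquad V_j=\frac{5P}4+\frac{2j}3 .
$$
One connection is the {\em clock}. The others are called {\em variables}:
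\begin{itemize}
\item the {\em master}, with increment $\Gamma_*$;
\item the {\em timers} $\omega_0,\dots,\omega_{G-1}$, with increment $\Gamma$ and {\em targets} $V_0,\dots,V_{G-1}$; if $\cA$ has registers, there is one more timer $\hat\omega$, with increment $\Gamma$ and target $V_0$;
\item the {\em data variables}, with increment $1$: one for each state bit, one for each gate, and five, named $a,a',b,b',z$, for each register.
\end{itemize}
Let $W$ be the sum of the increments of all variables. The clock has increment $\Lambda=10pPW/\eta$, and we write its window as $\Lambda v(t)$. The {\em level} of variable $i$ is $u_i=w_i/(pm_i)$. It grows by $1$ in $p$ time units.

The clock has a private router of capacity $(2p-1)\Lambda$. Variable $i$ has a private router of capacity $3pPm_i$, called its {\em guard}. For a set $S$ of variables and a threshold $h>0$, the {\em test} $(S,h)$ is a router crossed by the clock and the members of $S$, with capacity $2p\Lambda+ph-m_S$, where $m_S=\sum_{i\in S}m_i$. For such a router $l$,
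\begin{equation}\label{surplus}
y_l-\mu_l=pE(t)-\Lambda\,(2p-v(t)),\qquad
E(t)=\sum_{i\in S}m_i\Big(u_i(t)+\frac1p\Big)-h .
\end{equation}

The {\em master test} contains the master and all timers, and has threshold $\Gamma_*(2P-\frac12)$. Each timer $\omega$, with target $V$, has its {\em own test} $(\{\omega\},\Gamma(V-\frac12))$. The remaining tests are arranged in {\em slots} $j=0,\dots,G-1$. In slot $j$ we write $[S;c]$ for the test $(S\cup\{\omega_j\},\,\Gamma V_j+cP)$. The slots are as follows, in this order.

\begin{enumerate}
\item Slot $0$. For each state variable $s$, the tests $[s;-1]$ and $[s,g_s;\frac{31}{12}]$. For each register, the tests
$$
C=\big(\{\omega_0,z,a,b'\},\,\Gamma(V_0-0.55)\big),\qquad
C'=\big(\{\omega_0,z,a',b\},\,\Gamma(V_0-0.55)\big).
$$
\item Slot $1$. For each register, $[z,g_z;\frac{11}8]$.
\item Slot $2$. For each register, $D=[z,a,b;-1]$ and $D'=[z,a',b';-1]$.
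\item One slot for each gate $g$, in topological order, with a test $[g,g';\frac74]$ for each successor $g'$ of $g$.
\item The {\em write slot}. For each state variable, $[g,s;\frac{19}{12}]$. For each register, $[g,a,a';\frac54]$ (increment) and $[g,b,b';\frac54]$ (decrement). In each case $g$ is the corresponding output gate.
\item The $k$ {\em alarm slots}, each with one test $[g;\frac34]$ for its own copy $g$ of the alarm.
\item Twelve {\em reset slots}. Each has $[g;-1]$ for every gate, and $[z;-1]$, $[a,a';-1]$, $[b,b';-1]$ for every register.
\end{enumerate}

Lastly, each register has a router $H$ that is crossed by $\hat\omega,z,a',b$ and not by the clock. Its capacity is $p(\Gamma V_0+2P)$, so that
\begin{equation}\label{race}
y_H-\mu_H=p\,\big[\Gamma(u_{\hat\omega}-V_0)+u_z+u_{a'}+u_b-2P\big].
\end{equation}

All capacities are integers. With the least admissible $P$, the size bounds of Theorem~\ref{th:sim} hold.

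Lemmas~\ref{l:clock}--\ref{l:round} apply to this network and, when there are no registers, to its $\eps$-perturbations. In a perturbation, $v$, $u_i$ and $E$ are defined with the nominal increments. For later use we allow the alarm tests to carry {\em extra traffic} whose rate is eventually at most $pP/100$. We include it in $E$, to which it adds at most $P/100$.

\medskip
{\bf The clock.}

\begin{lemma}\label{l:clock}
On every trajectory, from some moment on, all levels are at most $3P+2$, and the clock is halved at moments $t_n$, called {\em ticks}, with $|t_{n+1}-t_n-p|\le\eta$. Put $I_n=[t_n-\eta,t_n)$ and $U_i(n)=u_i(t_n)+1/p$.

(a) A test can overflow only in the intervals $I_n$. If it overflows in $I_n$, we say that it {\em fires} at tick $n$. It fires if $E>1$ throughout $I_n$, and it does not if $E<-1$ throughout $I_n$.

(b) Suppose variable $i$ is ready at the start of $I_n$ and is notified only by tests until $t_{n+1}$. Then, up to an error $\eta$, $U_i(n+1)$ equals $U_i(n)/2+1$ if $i$ belongs to a test that fires at tick $n$, and $U_i(n)+1$ otherwise.

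(c) In the unperturbed network $t_{n+1}-t_n=p$, and the second formula in (b) is exact. In the first case, suppose that the firing tests containing $i$ carry no extra traffic and that none of their members is halved in $[t_n-\eta,t_n]$. Then $i$ is halved at time $t_n+1-p\xi_i$, and
\begin{equation}\label{exact}
U_i(n+1)=\frac{U_i(n)}2+1+\frac{\xi_i}2,\qquad
\xi_i=\max\frac{E(t_n)}{\Lambda+m_S},
\end{equation}
the maximum being over these tests.
\end{lemma}

\underline{Proof.} Consider first the unperturbed network. While the level of a variable is at least $3P$, its guard overflows and it is halved once per time unit. This gives the bound on the levels, and then $E\le5PW$ for every test. By (\ref{surplus}), a test can overflow only if $v\ge2p-\eta/2$.

In the same way, the clock is halved once per time unit while $v\ge2p-1$. So at some later moment it is ready with $v<2p-1$. From then on it is notified by its private router at $v=2p-1$ and halved at $v=2p$. Thus $2p-v(t)=t_n-t$ on $[t_{n-1},t_n)$, and (\ref{surplus}) becomes
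\begin{equation}\label{surplus2}
y_l-\mu_l=pE(t)-\Lambda(t_n-t).
\end{equation}
This proves (a). A variable notified at $t_n-p\xi\in I_n$ is halved one time unit later, at level $U_i(n)-\xi$, when no test overflows. It gains $1+\xi$ by time $t_{n+1}+1$. This proves (b) and the first formula in (\ref{exact}). Under the assumptions of (c), the right side of (\ref{surplus2}) equals $pE(t_n)-(\Lambda+m_S)(t_n-t)$ on $I_n$, which gives the value of $\xi_i$.

Now consider a perturbation. Call a quantity negligible if it is at most $\sqrt\eps$ times a fixed polynomial in the number of routers and the largest capacity. Every queueing delay is at most $2\eps$. Hence all $R_i-1$ are negligible, and so are the relative errors in the loads and in the growth rates. A variable above level $3P+1$ fills the buffer of its guard in negligible time, so the levels are bounded as before. The same argument bounds the clock.

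The load of the private router of the clock grows at a rate close to $\Lambda$, up to a negligible additive error. It therefore fills that buffer in negligible time after reaching the capacity. So the clock is notified at $v=2p-1$ and halved at $v=2p$, up to negligible errors. These errors do not accumulate, because each notification is determined by the current value of $v$. Choose $\eps$ inverse polynomial and so small that (\ref{surplus2}) holds with error at most $1$, that all buffers of tests are smaller than $1/\Lambda$, and that the errors in times and levels over one tick are below $\eta/10$. Then overflow is again confined to $I_n$ and is impossible if $E<-1$. If $E>1$, the surplus is at least $p-2\ge2$ during the last $1/\Lambda$ time units before $t_n$, which fills the buffer. Part (b) follows as before. \done

{\bf Synchronization of the timers.}

\begin{lemma}\label{l:timers}
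On every trajectory the ticks can be numbered so that, for all large $n$, the following holds. A timer with target $V_j$ satisfies $|U(n)-V_j|\le1/(4\Gamma)$ if $n\equiv j\pmod P$, and $U(n)\le V_j-0.9$ otherwise. At the ticks $n\equiv0$ the timer $\hat\omega$ is notified by its own test, and the routers $H$ overflow only within the intervals $[t_n+\frac14,t_n+1)$ that follow these ticks.
\end{lemma}

\underline{Proof.} Let $U_*$ refer to the master, which belongs only to the master test. The timers contribute at most $\Gamma_*/200$ to this test. So it fires if $U_*>2P-0.49$ and does not fire if $U_*<2P-0.51$. Sooner or later $U_*$ approaches the threshold from below, and the test fires with $|U_*-2P|\le0.52$. Then, $q$ ticks later and up to the next firing, $|U_*-P-q|\le0.27$. So the next firing occurs at $q=P$. By induction the master test fires exactly once every $P$ ticks. Number the ticks so that this happens at $n\equiv-7P/8$.

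Fix a timer with target $V=V_j$. Call its halving {\em proper} if it is not caused by the master test. Its own test forces a halving once $U>V-0.49$, so eventually its level never exceeds $V+0.6$ and its guard is silent. Apart from the master test, every test containing the timer has threshold at least $\Gamma(V-0.55)$, and the other members contribute less than $\Gamma/100$. By (\ref{race}), a router $H$ can overflow only when
\begin{equation}\label{Hlevel}
u_{\hat\omega}>V_0-\frac1{2p}.
\end{equation}
Hence every proper halving occurs at a level $V+e$ with $|e|\le0.6$. If it is caused by a router $H$, then $e>0$.

When the master test fires, the timer is notified unless it is already waiting. Either way it is halved by about one time unit after the tick, and its level is then at most $V/2+1$. The level is also at least $V/4-1$. Indeed, a proper halving leaves at least $V/2-1$, and a halving by the master test is preceded either by a proper one or by about $P$ ticks of growth. Since $1.25P\le V\le1.251P$, the next proper halving comes between $0.6P$ and $0.95P$ ticks later. After it the level stays below $1.03P$ until the master test acts again. So from now on the two kinds of halving alternate.

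Measure time in ticks from the last halving by the master test. Let the proper halving occur at time $n_j+d$, where $n_j=7P/8+j$, and at level $V+e$. For the next such pair $(d',e')$ we have, up to an error $3P\eta$,
$$
V+e'=\frac12\Big(\frac{V+e}2+P-n_j-d\Big)+n_j+d'.
$$
The targets were chosen so that $3V/4=(P+n_j)/2$. Therefore $\varphi=d-e$ satisfies, up to the same error,
\begin{equation}\label{phase}
\varphi'=\frac\varphi2+\frac e4 .
\end{equation}
As $|e|\le0.6$, eventually $|\varphi|\le0.31$, and then $|d|\le0.91$.

If the proper halving is caused by a test, $d$ is within $\eta$ of an integer. Hence $|d|\le\eta$, and $e=-\varphi$ up to $\eta$. If it is caused by a router $H$, then $e>0$. In that case also $d\le0$: a timer not yet halved at the tick $n\equiv j$ has $U=V-\varphi>V-0.49$, and its own test fires. Thus $0<e\le-\varphi$. In both cases (\ref{phase}) gives $|\varphi'|\le|\varphi|/2+4P\eta$. So eventually $|\varphi|\le10P\eta=1/(10\Gamma)$.

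Now (\ref{Hlevel}) cannot hold before $t_n+\frac14$, where $n\equiv0$. So $\hat\omega$ is notified by its own test and halved by $t_n+1$. The bounds on $U(n)$ follow. \done

From now on, the tests of slot $j$ can fire only at the ticks $n\equiv j$, which we also call slot $j$. There the tests $C$, $C'$ and $[S;-1]$ always fire. For any test $[S;c]$ of that slot, throughout $I_n$,
\begin{equation}\label{slot}
\Big|\frac EP-\Big(\sum_{i\in S}\frac{U_i(n)}P-c\Big)\Big|\le\frac1{100}+\frac1P .
\end{equation}
A {\em round} starts two time units before a tick $n\equiv0$ and contains $P$ ticks.

\medskip
{\bf Reading a register.}

The register stored in the network is $\Delta_a=u_a-u_{a'}$, $\Delta_b=u_b-u_{b'}$.

\begin{lemma}\label{l:read}
Suppose that in slot $0$ the variables $a,a',b,b',z$ are ready and have $|U/P-1|\le1/100$. Then, before slot $1$, each of $a,a',b,b'$ is halved once. The variable $z$ is halved twice, in a multiple jump, if $\Delta_a>\Delta_b$, and once otherwise. Slots $0$, $1$ and $2$ together multiply $\Delta_a$ and $\Delta_b$ by the same positive factor.
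\end{lemma}

\underline{Proof.} Put $\theta=1/(\Lambda+\Gamma+3)$. Let $\xi$ and $\xi'$ be the values of $\theta E(t_n)$ for $C$ and $C'$. These tests have the same threshold and share $\omega_0$ and $z$, so
\begin{equation}\label{xi}
\xi-\xi'=\theta(\Delta_a-\Delta_b).
\end{equation}
By Lemma~\ref{l:clock}(c), $a$ and $b'$ are halved at $t_n+1-p\xi$, while $a'$ and $b$ are halved at $t_n+1-p\xi'$. The variable $z$ is halved at the earlier of these two moments. The timer $\hat\omega$ is halved after both, because $E(t_n)\le0.51\Gamma$ for its own test, whereas $E(t_n)\ge0.54\Gamma$ for $C$ and $C'$.

Until $z$ is halved, all connections crossing $H$ are waiting, and an overflow of $H$ has no effect. From then until the halving of $\hat\omega$ we have $\Gamma|u_{\hat\omega}-V_0|\le1$. So the bracket in (\ref{race}) is within $P/10$ of $P/2$ when, of $z,a',b$, only $z$ has been halved. It is within $P/10$ of $-P/2$ when all three have been halved.

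If $\Delta_a>\Delta_b$, then $z$ is halved strictly before $a'$ and $b$. It finds $H$ overflowing, is notified again, and is halved once more by $t_n+2$. If $\Delta_a\le\Delta_b$, the three are halved together and $z$ is not notified. In both cases the overflow ends with the halving of $a'$ and $b$, so no other connection is notified by $H$.

By (\ref{exact}) and (\ref{xi}), slot $0$ maps the register to
$$
\tfrac12\big(\Delta_a+\theta(\Delta_a-\Delta_b),\ \ \Delta_b-\theta(\Delta_a-\Delta_b)\big).
$$
It multiplies $\Delta_a-\Delta_b$ by $(1+2\theta)/2$ and $\Delta_a+\Delta_b$ by $1/2$. Slot $1$ does not touch the register. In slot $2$, the values of $E(t_n)$ for $D$ and $D'$ differ by $\Delta_a+\Delta_b$, and the same $\theta$ applies. So the register is mapped to
$$
\tfrac12\big(\Delta_a+\theta(\Delta_a+\Delta_b),\ \ \Delta_b+\theta(\Delta_a+\Delta_b)\big).
$$
This multiplies the difference by $1/2$ and the sum by $(1+2\theta)/2$. The composition is multiplication by $(1+2\theta)/4$. \done

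{\bf One step of the automaton.}

Put $J_0=[\frac43,\frac32]$ and $J_1=[\frac53,2]$. Call a round {\em regular} if, in its slot $0$, all data variables are ready, $U/P$ is within $1/200$ of $J_0\cup J_1$ for every state variable, and $U/P$ is within $1/200$ of $1$ for every other data variable. A state bit is read as $0$ near $J_0$ and as $1$ near $J_1$.

\begin{lemma}\label{l:round}
On every trajectory, all rounds from some point on are regular. Once the conclusions of Lemmas~\ref{l:clock} and~\ref{l:timers} hold, a regular round performs one step of $\cA$ and is followed by a regular round. Its alarm tests all fire if the step raises the alarm, and none of them fires otherwise.
\end{lemma}

\underline{Proof.} Take any round in which those conclusions hold. A data variable other than a state variable is halved in each of the twelve reset slots. This leaves it at a level of at most $2^{-12}(3P+2)+3$. It then grows undisturbed for between $P-G$ and $P$ ticks. So it meets the requirement in the next round.

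A state variable is halved in slot $0$, and from then on it stays below the level of its guard. In every later round it is halved once in slot $0$ and at most once more, in the write slot. Its value $\ell=U/P$ in slot $0$ is therefore mapped to $1+\ell/2$ or to $1+\ell/4$, with an error below $1/1000$. These two contractions map $[\frac43,2]$ onto $J_1$ and $J_0$, respectively. So regularity is reached and is preserved. Moreover, the new bit is $0$ exactly when the write test fires.

Consider a regular round. Give each data variable an {\em ideal value}. Initially this is $1$, or the nearest point of $J_0\cup J_1$ for a state variable, and it is halved whenever the variable is. During the $G$ slots, $U/P$ stays within $1/100$ of the ideal value. A test $[S;c]$ has at most three data variables. By (\ref{slot}) and Lemma~\ref{l:clock}(a), it is decided by the ideal values whenever their sum differs from $c$ by at least $1/12$. The following list shows that this margin always holds.

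\begin{itemize}
\item In slot $0$ the sum for $s,g_s$ is at least $\frac{32}{12}$ if the bit is $1$, and at most $\frac{30}{12}$ if it is $0$. So $g_s$ keeps the value $1$ exactly when the bit is $0$. Afterwards $s$ lies in $[\frac23,1]$.
\item In slot $1$, by Lemma~\ref{l:read}, the sum for $z,g_z$ is $\frac54$ if the register answers yes and $\frac32$ otherwise. So $g_z$ keeps the value $1$ exactly when the answer is yes. After slot $2$, the variables $a,a',b,b'$ have the value $\frac14$.
\item Read the value $1$ of a gate as true and $\frac12$ as false. The test $[g,g';\frac74]$ fires exactly when both gates have the value $1$. By induction along the topological order, when the slot of a non-input gate arrives, that gate has the value $\frac12$ if some predecessor was true in its own slot, and $1$ otherwise. This is the NOR function. Output gates have no successors and keep their values until they are used.
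\item In the write slot the sum for $g,s$ is at least $\frac53$ if $g$ is true and at most $\frac32$ if not. The sums for $g,a,a'$ and for $g,b,b'$ are $\frac32$ if $g$ is true and $1$ if not. In an alarm slot the sum is $1$ or $\frac12$. Each of these tests therefore fires exactly when its output gate is true.
\end{itemize}

After slot $2$, the variables $a$ and $a'$ are always notified together, and so are $b$ and $b'$. Each such notification halves the corresponding difference exactly. Thus the write slot performs the required increments and decrements, and the reset slots multiply both differences by $2^{-12}$. \done

\underline{Proof of Theorem~\ref{th:sim}.} The simulation in (a) and (c) is Lemma~\ref{l:round}. In a regular round the guards are silent, the halving of the clock ends all overflows on its route, and no test overflows when a variable is halved. So the only multiple jumps are those of Lemma~\ref{l:read}.

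For (b), start with $v=2p-2$ and $w_i=m_i(pU_i-3)$. Then tick $0$ occurs at time $2$, and $U_i(0)=U_i$. Take $U_i=15P/8$ for the master and $U_i=V_j-j$ for a timer with target $V_j$. Take $U_i=7P/5$ or $9P/5$ for a state variable, according to the bit, and $U_i=P$ for the other data variables. Finally, for a register of value $N$, raise $U_a$ and $U_b$ by rational numbers $\Delta_a,\Delta_b\in(0,1)$ with $\Delta_a/\Delta_b=\frac32\,2^{-N}$.

The levels are then below the guards, the clock is already periodic, the master test fires at tick $P/8$ with $U_*=2P$, all timers have $\varphi=0$, and the first round is regular. So the proofs above apply without any transient. The inequalities they propagate hold strictly at this point, and hence in a neighborhood of it. \done

{\bf Periodicity.}

\begin{lemma}\label{l:per}
Consider the unperturbed network without extra traffic. If the states and answers along the simulated run are eventually periodic, the trajectory is asymptotically periodic. Conversely, if the trajectory is asymptotically periodic with period $\tau$, then $\tau/p$ is an integer and is an eventual period of the sequence of states.
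\end{lemma}

\underline{Proof.} The state and the answers determine which tests fire in a round and which multiple jumps occur. Given this information, $U_i(n+1)$ equals $U_i(n)+1$, or is given by (\ref{exact}), or, for a multiple jump, equals $U_i(n)/4+1-1/(2p)+3\xi_i/4$. These formulas define a map on all real vectors $U$. It is the sum of a diagonal affine map with coefficients $1$, $\frac12$ or $\frac14$ and a map whose Lipschitz constant in the maximum norm is at most $W/\Lambda\le\eta$.

Every variable is halved in every round. So the map over one round has Lipschitz constant at most $\frac12+(1+\eta)^P-1<1$. If these maps repeat periodically, then the vectors $U(n)$ converge along each residue class of the period, and so do the moments of the halvings relative to the ticks. Hence $w(t+n\tau)$ converges for all $t$ outside a discrete set, where $\tau$ is the duration of the period.

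Conversely, the window of the clock is eventually a sawtooth with minimal period $p$, so $\tau$ is a multiple of $p$. Then $P\tau$ is the length of $\tau/p$ rounds. In each residue class of rounds modulo $\tau/p$, the windows converge at almost every instant shortly before slot $0$. Since $J_0$ and $J_1$ are separated, the state is eventually constant in each class. \done

{\bf A program for all initial configurations.}

For registers $X,Y$, let Move$(X,Y)$ be the following routine, in which each pass of a loop takes one step:
\begin{quote}
while $X$ answers no, decrement $X$ and increment $Y$;\\
while $X$ answers yes, increment $X$;\\
decrement $X$.
\end{quote}
Let Clear$(X)$ be the same routine without $Y$. If $X$ is sound with value $N$, the routine ends with $X=0$, and Move increments $Y$ exactly $\max(N,0)$ times. If $X$ is unsound, the routine, run from its beginning, never ends. Indeed, to leave the second loop we need $\Delta_a>\Delta_b\ge\Delta_a/2$ before some increment, and this forces both numbers to be positive.

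Given $\cM$, define an automaton $\cA_\cM$ with registers $N_1,N_2$ for the counters of $\cM$ and three more registers $A,A_1,A_2$. It runs the program below. Bit patterns that encode no state of the program lead to line~1.
\begin{enumerate}
\item Clear$(N_1)$; Clear$(N_2)$; Move$(A_2,A)$; put $\cM$ into its initial control state.
\item Move$(A,A_1)$; Move$(A_1,A)$.
\item If $\cM$ is in its halting state, raise the alarm and go to 1.
\item If $A$ answers yes, increment $A$ and go to 1.
\item Decrement $A$, increment $A_2$, execute one instruction of $\cM$, and go to 2.
\end{enumerate}

\begin{lemma}\label{l:prog}
(a) If $\cM$ halts, then in every run of $\cA_\cM$ the states and answers are eventually periodic. If all registers are sound, alarms occur with positive frequency.

(b) If $\cM$ does not halt, every run has finitely many alarms. If all registers are sound, the sequence of states is not eventually periodic.
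\end{lemma}

\underline{Proof.} Suppose a run is trapped in a while loop. This cannot happen if all registers are sound. The state is then constant and no more alarms occur. Each register undergoes the same operation in every step, so that one of its two numbers changes monotonically and the other is fixed. Hence the answers are eventually constant.

Any other run executes line~2 in full infinitely often, so $A$ and $A_1$ are sound. After the first such execution, $A\ge0$ and $A_1=0$, and later executions of line~2 leave these values as they find them. Since line~5 decreases $A$, line~1 is also executed infinitely often. So all registers are sound.

After a full pass through lines 1 and~2, $A$ has some value $n\ge0$ and the other registers are $0$. The automaton then simulates at most $n$ instructions of $\cM$ from empty counters. If $\cM$ halts within them, it raises the alarm and returns to the same state and values. Otherwise it starts again with $n+1$ in place of $n$. This gives (a). If $\cM$ never halts, there are no further alarms, and line~1 is entered infinitely often with unbounded gaps. This gives (b). \done

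\underline{Proof of Theorem~\ref{th:conv}.} Apply Theorem~\ref{th:sim} to $\cA_\cM$ and use Lemmas~\ref{l:per} and~\ref{l:prog}. The open set in (b) is supplied by Theorem~\ref{th:sim}(b). \done

\underline{Proof of Corollary~\ref{co:fixed}.} Fix a Minsky machine whose halting is undecidable as a function of its input. Let the automaton repeat the following: execute one instruction of the machine, increment $A$, Move$(A,A_1)$, Move$(A_1,A)$. If the machine halts, the automaton increments every register once and then stays idle. Start it by Theorem~\ref{th:sim}(b), with the given input and $A=A_1=0$.

If the machine halts, the state is eventually constant and all answers are no. The trajectory is then asymptotically periodic and has finitely many multiple jumps. Otherwise the answer yes occurs infinitely often, and instructions are executed with unbounded gaps, so both properties fail. \done

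\underline{Verification of the examples.} Example~\ref{ex:long} follows from Lemma~\ref{l:per}. In Example~\ref{ex:mean}, consider the variable of the flipped bit. By the proof of Lemma~\ref{l:round}, its value $u/P$ rises by about $1$ over a round. Up to $0.01$, it starts from at least $\frac23$ if the new bit is $1$, and from at most $\frac12$ if it is $0$. Its mean over the round is thus above $1.15$ or below $1.02$, respectively. Eventually each block of constant bit is over $100$ times longer than all earlier blocks together. So the time average of $u/P$ is infinitely often above $1.13$ and infinitely often below $1.05$. \done

{\bf The tagged router.}

Given $K$, put $p=2K+4$ and $\mu=20p$. Let $k$ be least with $2^k\ge12(K+1)$, and put $B_1=2^{k+2}\mu$. Build the network of $\cA$ with these $p$ and $k$, and with the least admissible $P\ge B_1^2$. Add the tagged router, of capacity $\mu$. Add one connection with increment $1$ that crosses the tagged router and the $k$ alarm tests, and denote its window by $w$.

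\begin{lemma}\label{l:tag}
If $B\le B_1$, Lemmas~\ref{l:clock}--\ref{l:round} and Theorem~\ref{th:sim}(b) remain valid, and on every trajectory:

(a) if there are finitely many alarms and $B=\mu$, the tagged router is fully utilized;

(b) if alarms have positive frequency and $B\le K\mu$, it is not fully utilized;

(c) if $B=B_1$, it is fully utilized.

\noindent If $\cA$ has no registers, the same three statements hold in all $\eps$-perturbations, for an inverse polynomial $\eps$, with $B=2\mu$ in (a).
\end{lemma}

\underline{Proof.} While $w\ge2(\mu+B)$, the sending rate is at least $2\mu$. The buffer then fills and a halving follows within time $1+2B/\mu$, during which $w$ grows by less than $(\mu+B)/10$. So eventually $w\le3(\mu+B)\le pP/100$, whatever the rest of the network does. If $w(0)<\mu$, this bound holds from the start. The new connection is therefore admissible extra traffic. Note also that the output rate equals $\mu$ whenever $w\ge\mu$, and that the tagged router notifies the connection only when $w\ge\mu+B$.

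(a) Eventually all halvings are caused by the tagged router, and each leaves $w\ge(\mu+B)/2=\mu$. There are infinitely many of them, since $w$ is bounded. So $w\ge\mu$ from some moment on.

(b) The feedback delay is at most $K+1\le p-3$. Consider a round with an alarm. In each alarm slot the connection is notified or is already waiting, so it is halved between $t_n-1$ and $t_{n+1}-1$. Hence $w(t_{n+1}-1)\le w(t_n-1)/2+p$. After the $k$ alarm slots,
$$
w\le3(K+1)\mu\,2^{-k}+2p\le0.35\mu .
$$
For the next $p$ time units $w\le0.4\mu$. The queue drains at a rate above $\mu/2$ and is empty after at most $2K=p-4$ time units. So in every such round the output rate is below $\mu/2$ for at least one time unit.

(c) A halving caused by the tagged router leaves $w\ge B_1/2$. The alarm tests cause at most $k$ halvings per round, all in its first half. The second half lasts $pP/2\ge2B_1^2$, and $w$ grows at rate at least $1/B_1$. So $w\ge B_1/2$ at the end of each round, and $w\ge2^{-k-1}B_1=2\mu$ throughout the next one.

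In a perturbation, the parameters of this connection and of the tagged router, and the part of the round trip time spent outside that router, have negligible relative errors. The bound on $w$ and the inequalities in (b) and (c) have slack, and the errors are compounded over at most $k+1$ halvings. So these arguments remain valid. With $B=2\mu$, the argument for (a) gives $w\ge1.4\mu$, which is enough. \done

\underline{Proof of Theorem~\ref{th:buffer}.} Take $\cA=\cA_\cM$. If $\cM$ does not halt, combine Lemmas~\ref{l:prog}(b) and~\ref{l:tag}(a). If $\cM$ halts, then for every $B\le K\mu$ there is a trajectory with sound registers. On it, Lemmas~\ref{l:prog}(a) and~\ref{l:tag}(b) exclude full utilization. Lemma~\ref{l:tag}(c) gives $B_{\min}\le B_1$. An approximation of $B_{\min}$ within a factor $c$ would separate the two cases when $K>c^2$. \done

\underline{Proof of Theorem~\ref{th:robust}.} Take a Turing machine that decides $\mathcal L$ in polynomial space and stays in its final configuration after halting. On input $\sigma$ it halts in fewer than $2^q$ steps, with $q$ polynomial in the length of $\sigma$. Let $\cA$ have no registers. Its state consists of a configuration of the machine, a step counter modulo $2^q$ and a result bit. Each step advances the machine and the counter. When the counter wraps around, the result bit records whether the configuration is accepting, and the configuration is reset to the initial one for $\sigma$. The alarm equals the result bit.

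The circuit has polynomial size. From any initial state, the result bit is correct after the counter has wrapped around twice. So eventually there is an alarm in every round if $\sigma\in\mathcal L$, and in no round otherwise. Lemma~\ref{l:tag} completes the proof. \done

\begin{thebibliography}{99}

\bibitem{AS06} M. Andrews and A. Slivkins, ``Oscillations with TCP-like flow control in networks of queues'', {\em Proc. IEEE INFOCOM}, 2006; arXiv:0812.1321.

\bibitem{AKM04} G. Appenzeller, I. Keslassy and N. McKeown, ``Sizing router buffers'', {\em Proc. ACM SIGCOMM}, 2004.

\bibitem{AB01} E. Asarin and A. Bouajjani, ``Perturbed Turing machines and hybrid systems'', {\em Proc. IEEE LICS}, 2001.

\bibitem{AAP07} K. Avrachenkov, U. Ayesta and A. Piunovskiy, ``Convergence and optimal buffer sizing for window based AIMD congestion control'', INRIA Research Report, 2007; arXiv:cs/0703063.

\bibitem{BH05} F. Baccelli and D. Hong, ``Interaction of TCP flows as billiards'', {\em IEEE/ACM Trans. Networking}, v.13, 2005.

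\bibitem{BBKPT01} V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems'', {\em Theoretical Computer Science}, v.255, 2001.

\bibitem{C15} B. Chazelle, ``Diffusive influence systems'', {\em SIAM J. Computing}, v.44, 2015.

\bibitem{CCDVV13} M. Chiesa, L. Cittadini, G. Di Battista, L. Vanbever and S. Vissicchio, ``Using routers to build logic circuits: How powerful is BGP?'', {\em Proc. IEEE ICNP}, 2013.

\bibitem{CJ89} D.-M. Chiu and R. Jain, ``Analysis of the increase and decrease algorithms for congestion avoidance in computer networks'', {\em Computer Networks and ISDN Systems}, v.17, 1989.

\bibitem{GK09} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies'', {\em Annals of Applied Probability}, v.19, 2009.

\bibitem{HKPV98} T. Henzinger, P. Kopke, A. Puri and P. Varaiya, ``What's decidable about hybrid automata?'', {\em J. Computer and System Sciences}, v.57, 1998.

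\bibitem{HBOL01} J. Hespanha, S. Bohacek, K. Obraczka and J. Lee, ``Hybrid modeling of TCP congestion control'', {\em Hybrid Systems: Computation and Control}, LNCS v.2034, 2001.

\bibitem{KCG94} P. Koiran, M. Cosnard and M. Garzon, ``Computability with low-dimensional dynamical systems'', {\em Theoretical Computer Science}, v.132, 1994.

\bibitem{M67} M. Minsky, {\em Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{SWL06} R. Shorten, F. Wirth and D. Leith, ``A positive systems model of TCP-like congestion control: Asymptotic results'', {\em IEEE/ACM Trans. Networking}, v.14, 2006.

\bibitem{SAM21} B. Spang, S. Arslan and N. McKeown, ``Updating the theory of buffer sizing'', arXiv:2109.11693, 2021.

\bibitem{VB00} A. Veres and M. Boda, ``The chaotic nature of TCP congestion control'', {\em Proc. IEEE INFOCOM}, 2000.

\bibitem{VS94} C. Villamizar and C. Song, ``High performance TCP in ANSNET'', {\em ACM Computer Communication Review}, v.24, 1994.

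\end{thebibliography}

\end{document}
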